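\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Sharp thresholds for the recovery of structured sparse models\\ given by an oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a structured sparse vector, that is, an element of a union of coordinate subspaces of $\R^N$, from noiseless linear measurements. Traonmilin, Aujol and Guennec showed that projected gradient descent succeeds when a restricted isometry constant $\delta$, more demanding than the classical one, is below $1/2$, or below $0.618$ for plain sparsity. They asked which algorithms are optimal. We determine how far this condition can be relaxed, in the worst case over structured sparse models, by any algorithm that sees the model only through its orthogonal projection. The threshold is $\sqrt3/2\approx0.866$. Below it, a cutting-plane method recovers the unknown exactly from rational data in polynomial time. Above it, every algorithm needs $\exp(N^{\Omega(1)})$ projections, whatever its computing power. If the projection is replaced by a membership test, the threshold is $1/\sqrt2$, and below this value the model is not needed at all. Finally, we give a generalized projection onto $k$-sparse vectors with the smallest restricted Lipschitz constant. The square of this constant is $(3+\sqrt{5-4/k})/2$ for every $k<N$.
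\end{abstract}

\section{Introduction}

Suppose that we observe
\begin{equation}
y=A\hat x,
\end{equation}
where $A\in\R^{m\times N}$ is known and may have a non-trivial kernel. To determine $\hat x$, we use the fact that it lies in a model set $\Sigma$. This article deals with \emph{structured sparse models}
\begin{equation}
\Sigma=\{x\in\R^N:\supp(x)\in\cS\},
\end{equation}
where $\cS$ is a non-empty family of subsets of $[N]=\{1,\dots,N\}$ that is closed under taking subsets. The set $\Sigma_k$ of $k$-sparse vectors is of this form. So are group sparsity with or without overlaps, tree sparsity, and separated spikes on a grid.

A general-purpose recovery method is usually given $A$, $y$ and a routine that projects onto $\Sigma$. Traonmilin, Aujol and Guennec~\cite{TAG} proposed to compare such methods through the restricted isometry constant that they tolerate. They carried out this comparison for a class of projected gradient descents and left open whether broader classes do better. We put no restriction on the form of the algorithm and ask:

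\begin{center}
\emph{Up to which restricted isometry constant can every structured sparse model\\ be recovered with polynomially many orthogonal projections?}
\end{center}

\subsection{The guarantee for generalized projected gradient descent}

A generalized projection is any map $P:\R^N\to\Sigma$. Generalized projected gradient descent (GPGD) with step $\mu>0$ is the iteration
\begin{equation}\label{eq:gpgd}
x_{n+1}=P(x_n)-\mu A^T(AP(x_n)-y).
\end{equation}
Its analysis in~\cite{TAG} uses two quantities. The restricted isometry constant $\delta_\Sigma(B)$ and the restricted Lipschitz constant $\beta_\Sigma(P)$ are the smallest numbers such that
\begin{align}
\|(I-B)w\|&\le\delta_\Sigma(B)\|w\| &&\text{for all } w\in\Sigma-\Sigma,\label{eq:ric}\\
\|P(z)-x\|&\le\beta_\Sigma(P)\|z-x\| &&\text{for all } z\in\R^N,\ x\in\Sigma.
\end{align}
Each iteration multiplies $\|x_n-\hat x\|$ by at most $\delta_\Sigma(\mu A^TA)\beta_\Sigma(P)$ \cite[Theorem 2.1]{TAG}. The orthogonal projection $P_\Sigma^\perp$ has restricted Lipschitz constant at most $2$, and at most $(1+\sqrt5)/2$ for $\Sigma_k$. Recovery is thus guaranteed when the restricted isometry constant is below $1/2$ and $0.618$, respectively.

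\subsection{A notion of optimality for algorithms with oracle access}

We say that $A$ is \emph{$\delta$-admissible} for $\Sigma$ if $\delta_\Sigma(\mu A^TA)\le\delta$ for some $\mu>0$. For any $\delta<1$, such a matrix is injective on $\Sigma$. What remains to be understood is the cost of finding $\hat x$.

Our algorithms know $A$ and $y$, and learn about $\Sigma$ only through an oracle. On input $z$, a \emph{projection oracle} returns an element of $P_\Sigma^\perp(z)$. A \emph{membership oracle} says whether $z\in\Sigma$. In upper bounds, $\delta$ is fixed, $A$ and $y$ are rational, and polynomial time refers to their bit size, with an oracle call counted as one step. In lower bounds, algorithms may be randomized and only oracle calls are counted.

\subsection{Contributions}

All results concern real, noiseless measurements and the constant~\eqref{eq:ric}.

\begin{itemize}
\item In Section~\ref{sec:upper}, we recover every structured sparse model in polynomial time with a projection oracle when $\delta<\sqrt3/2$ (Theorem~\ref{th:proj}). When $\delta<1/\sqrt2$, we do so with no oracle (Theorem~\ref{th:free}).

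\item In Section~\ref{sec:lower}, we show that both constants are optimal in the worst case over models (Theorem~\ref{th:lower}). Recovery takes $\exp(N^{\Omega(1)})$ projections for each $\delta>\sqrt3/2$, and $\exp(N^{\Omega(1)})$ membership tests for each $\delta>1/\sqrt2$. No complexity assumption is used.

\item In Section~\ref{sec:gpgd}, we find the generalized projection onto $\Sigma_k$ that minimizes $\beta_{\Sigma_k}$ for fixed $k$, a question left open in~\cite{TAG}. We deduce the exact threshold of GPGD on $\Sigma_k$ as $N\to\infty$, for convergence from every initialization. It never exceeds $1/\sqrt2$, so no choice of projection lets GPGD match Theorem~\ref{th:proj}.
\end{itemize}

\subsection{Related work}

The closest work is~\cite{TAG}. Its sequels~\cite{JTN,JTA} treat noise and learned projections and keep the condition $\delta\beta<1$. Recovery with exact or approximate projections onto a model is the subject of model-based compressive sensing~\cite{BCDH,Blu,HIS}, which uses the classical restricted isometry property. In that setting, the golden ratio bound for hard thresholding appears in~\cite{SL,ZL}, and $\delta_{2k}<1/\sqrt2$ is the sharp condition for $\ell^1$ minimization~\cite{CZ}. These classical thresholds cannot be compared numerically with ours (Remark~\ref{rem:classical}). Liu and Barber~\cite{LB} showed, for another criterion, that optimal thresholding operators shrink the entries they keep, as ours does.

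Our proofs borrow several ideas. The cuts of Section~\ref{sec:upper} use the perspective inequalities of mixed-integer programming~\cite{GL}. Running the ellipsoid method towards a set that depends on the unknown is a technique from robust estimation~\cite{DKKLMS}. So is turning a uniqueness proof into a semidefinite program~\cite{KKM}. Hiding a random set behind a fixed set function is a standard source of oracle lower bounds~\cite{SF}. Here the hidden sets must also be the supports of solutions of one linear system with a good restricted isometry constant. For this we use the CHSH function~\cite{CHSH}, whose degree is smaller than the number of variables needed to certify its value. Gaps of this kind have been used in work on the log-rank conjecture~\cite{NW,OSTWZ}.

\subsection{Notation, definitions and preliminaries}

The norm $\|\cdot\|$ is Euclidean. We write $\one_S$ for the indicator vector of $S$, and $z_S$ for the vector equal to $z$ on $S$ and to $0$ elsewhere. Thus $P_\Sigma^\perp(z)$ consists of the vectors $z_S$ for which $S\in\cS$ maximizes $\|z_S\|$. We set $\hat S=\supp(\hat x)$. We denote by $\Pi$ the orthogonal projector onto $\ker A$, and by $\bar x=\hat x-\Pi\hat x$ the least-norm solution of $Ax=y$.

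Admissibility will only be used through a property of the kernel.

\begin{lemma}\label{lem:kernel}
If $A$ is $\delta$-admissible for $\Sigma$, then
\begin{equation}\label{eq:K}
\|v_{S\cup S'}\|\le\delta\|v\|\qquad\text{for all } v\in\ker A,\quad S,S'\in\cS.
\end{equation}
Conversely, if \eqref{eq:K} holds and $A^TA=I-\Pi$, then $A$ is $\delta$-admissible.
\end{lemma}

\begin{proof}
The set $\Sigma-\Sigma$ consists of the vectors supported on some $E=S\cup S'$. If $v\in\ker A$, then
\[
\|v_E\|^2=\langle v,(I-\mu A^TA)v_E\rangle\le\delta\|v\|\|v_E\|.
\]
Conversely, if $w$ is supported on $E$, then $\|\Pi w\|^2=\langle(\Pi w)_E,w\rangle\le\delta\|\Pi w\|\|w\|$.
\end{proof}

\begin{remark}\label{rem:classical}
If $\cS$ contains all singletons, then \eqref{eq:K}, applied to the columns of $\Pi$, gives $\Pi_{ii}\le\delta^2$. Taking the trace gives $m\ge(1-\delta^2)N$, as for the $\ell^2$ null space property of~\cite{CDD}. The constant~\eqref{eq:ric} therefore describes problems where $m$ is proportional to $N$.
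\end{remark}

The next lemma reduces exact recovery to approximation.

\begin{lemma}\label{lem:round}
Suppose that \eqref{eq:K} holds with $\delta\le\sqrt3/2$, and that $A,y$ are rational. Then $\|\hat x\|\le2\|\bar x\|$. Moreover, there is an explicit $L$, polynomial in the size of $(A,y)$, such that $\hat x$ can be computed in polynomial time from any rational $x$ with $\|x-\hat x\|<2^{-L}$.
\end{lemma}

\begin{proof}
The second computation in Lemma~\ref{lem:kernel} gives $\|\Pi\hat x\|\le\delta\|\hat x\|$. Hence $\|\bar x\|^2\ge(1-\delta^2)\|\hat x\|^2$. By \eqref{eq:K}, the columns of $A$ indexed by $\hat S$ are independent. Cramer's rule then bounds the non-zero $|\hat x_i|$ from below by $2^{1-L}$, with $L$ polynomial. Thus $\hat S=\{i:|x_i|>2^{-L}\}$, and it remains to solve a linear system on $\hat S$.
\end{proof}

We use two facts from~\cite{GLS}.
\begin{itemize}
\item[(F1)] If linear functions can be optimized over a polytope with vertices in $\{0,1\}^N$, then the separation problem for this polytope can be solved in oracle-polynomial time \cite[Theorem 6.4.9]{GLS}.
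\item[(F2)] Let $\mathcal K$ be a convex subset of a rational affine space. Suppose that it lies in a given ball of radius $R\ge1$ and contains a ball of this space of radius $r\le1$. Suppose that a polynomial-time procedure either accepts a given point or separates it from $\mathcal K$. Then the ellipsoid method finds an accepted point in time polynomial in the size of the data and in $\log(R/r)$ \cite[Chapter 3]{GLS}.
\end{itemize}

\section{On polynomial-time recovery of structured sparse models}\label{sec:upper}

\subsection{Recovery with the orthogonal projection}

We look for the unknown and for its set of zeros at the same time. Define
\begin{equation}
\cT=\operatorname{conv}\{\one_{S^c}:S\in\cS\},\qquad
\hat t=\one_{\hat S^c},\qquad
\mathcal E(x,t)=\sum_it_ix_i^2 .
\end{equation}
The following lemma is the core of the method. It shows that $\mathcal E$ bounds the error. It also shows that any pair with $\mathcal E>0$ can be separated from $(\hat x,\hat t)$ by a hyperplane that is computed without knowing $\hat x$.

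\begin{lemma}[Cutting inequality]\label{lem:cut}
Suppose that \eqref{eq:K} holds with $\delta<1$, and let $\theta\ge1/(1-\delta^2)$. Let $Ax=y$ and $t\in\cT$, and define
\begin{equation}
g_i=4t_ix_i,\qquad h_i=\big((1+2t_i)^2-\theta t_i\big)x_i^2 .
\end{equation}
Then $\|x-\hat x\|^2\le\theta\,\mathcal E(x,t)$ and
\begin{equation}\label{eq:cut}
\langle g,\hat x-x\rangle+\langle h,\hat t-t\rangle\le-\Big(1-\frac{\theta^2}{16}\Big)\mathcal E(x,t).
\end{equation}
\end{lemma}

\begin{proof}
Let $v=\hat x-x\in\ker A$. If $t=\one_{S^c}$ with $S\in\cS$, then
\[
\sum_i\hat t_it_iv_i^2=\|v\|^2-\|v_{\hat S\cup S}\|^2\ge(1-\delta^2)\|v\|^2 .
\]
The left-hand side is linear in $t$, so the bound holds on all of $\cT$. Since $v_i=-x_i$ whenever $\hat t_i=1$, we get
\begin{equation}\label{eq:err}
\|v\|^2\le\theta\sum_i\hat t_it_ix_i^2\le\theta\,\mathcal E(x,t).
\end{equation}

Next, for each $i$,
\[
\hat t_i(1+2t_i)^2x_i^2\le(v_i-2t_ix_i)^2 .
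\]
Indeed, this is an equality if $\hat t_i=1$, and the left-hand side vanishes otherwise. We sum over $i$, expand the square, and bound $\|v\|^2$ by the first inequality of~\eqref{eq:err}. This gives
\[
\langle g,v\rangle+\langle h,\hat t\rangle\le4\sum_it_i^2x_i^2 .
\]
Subtracting $\langle h,t\rangle$, we obtain
\[
\langle g,v\rangle+\langle h,\hat t-t\rangle\le-\sum_it_ix_i^2\,(1-\theta t_i+4t_i^2).
\]
Finally, $1-\theta t_i+4t_i^2\ge1-\theta^2/16$.
\end{proof}

The cut is useful when $\theta<4$. Such a $\theta$ is available exactly when $\delta<\sqrt3/2$.

\begin{theorem}[Recovery with a projection oracle]\label{th:proj}
Let $\delta<\sqrt3/2$. There is a deterministic algorithm with the following property. For every structured sparse model $\Sigma$, every rational $A$ that is $\delta$-admissible for $\Sigma$, and every rational $y=A\hat x$ with $\hat x\in\Sigma$, it computes $\hat x$ in polynomial time from $A$, $y$ and a projection oracle.
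\end{theorem}

\begin{proof}
Fix a rational $\theta$ with $1/(1-\delta^2)\le\theta<4$. If $y=0$, we return $0$. Otherwise, by projecting the canonical basis vectors, we find the indices $i$ with $\{i\}\notin\cS$, and we delete the corresponding columns of $A$. This preserves \eqref{eq:K}. The polytope $\cT$ now contains an isometric copy of the standard simplex, and hence a ball of radius $1/(2N)$. We rescale $y$ so that $\|\bar x\|\le1$. By Lemma~\ref{lem:round}, $\|\hat x-\bar x\|\le\|\hat x\|\le2$.

\medskip\noindent\textbf{Separation from $\cT$.}
Linear optimization over $\cT$ amounts to maximizing $\sum_{i\in S}\omega_i$ over $S\in\cS$ for integer weights $\omega_i$. Set $z_i=0$ if $\omega_i\le0$. Otherwise choose a rational $z_i$ with $|z_i^2-\omega_i|<1/(2N)$. The support of any element of $P_\Sigma^\perp(z)$ misses the optimal weight by less than $1$, so it is optimal. By (F1), we can separate from $\cT$ in polynomial time.

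\medskip\noindent\textbf{The iterations.}
We work in the affine space $\{x:Ax=y\}\times\R^N$. The convex set
\[
\cD=\{(x,t):Ax=y,\ \|x-\bar x\|\le2,\ t\in\cT\}
\]
contains $\hat p=(\hat x,\hat t)$. It has diameter at most $5N$ and contains a ball of radius $1/(2N)$. On $\cD$ we have $\|x\|\le3$, so $\|g\|\le12$ and $\|h\|\le81$.

Let $\eta\in(0,1)$ and $\rho=(1-\theta^2/16)\eta/100$. Let $\mathcal K$ be the set of points of $\cD$ within distance $\rho$ of $\hat p$. It contains $\hat p+\frac{\rho}{5N}(\cD-\hat p)$, and hence a ball of radius $\rho/(10N^2)$. We treat a point $p=(x,t)$ as follows.
\begin{itemize}
\item If $p\notin\cD$, we separate it from $\cD$.
\item If $p\in\cD$ and $\mathcal E(x,t)\le\eta$, we accept it.
\item Otherwise we return $(g,h)$. By \eqref{eq:cut} and the choice of $\rho$, we have $\langle(g,h),p'-p\rangle<0$ for all $p'\in\mathcal K$.
\end{itemize}
By (F2), a point is accepted in time polynomial in the input size and $\log(1/\eta)$. It satisfies $\|x-\hat x\|^2<4\eta$. We take $\eta=4^{-L-1}$ and apply Lemma~\ref{lem:round}.
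\end{proof}

\subsection{Recovery without the model}

For smaller $\delta$, we can search among all the supports that carry less than half of the energy of each kernel vector. This condition involves only $A$.

\begin{theorem}[Recovery with no oracle]\label{th:free}
If $\delta<1/\sqrt2$, the conclusion of Theorem~\ref{th:proj} holds for an algorithm that receives only $A$ and $y$.
\end{theorem}

\begin{proof}
We rescale so that $\|\bar x\|\le1$, and thus $\|\hat x\|\le2$. For $\eta\in(0,1)$, consider the following constraints on $x,s\in\R^N$ and a symmetric matrix $X$:
\begin{align}
&Ax=y,\qquad AX=yx^T,\qquad X\succeq xx^T,\label{eq:s1}\\
&X_{ii}-2\xi x_i+\xi^2s_i\ge-\eta(1+\xi^2)&&\text{for all } i\in[N],\ \xi\in\R,\label{eq:s2}\\
&\tr X-2\langle x,w\rangle+\sum_i(2s_i-1)w_i^2\le\eta(1+\|w\|^2)&&\text{whenever } Aw=y.\label{eq:s3}
\end{align}
A quadratic polynomial is non-negative on an affine space exactly when its homogenized matrix is positive semidefinite. All these inequalities are therefore linear matrix inequalities, and we can separate from them in polynomial time.

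\medskip\noindent\textbf{The feasible set contains a ball.}
Consider the point $(x,X,s)=(\hat x,\ \hat x\hat x^T+\frac{\eta}{2N}\Pi,\ \one_{\hat S})$. It satisfies \eqref{eq:s1}, and the left-hand side of \eqref{eq:s2} is non-negative. With $v=w-\hat x\in\ker A$, the left-hand side of \eqref{eq:s3} is at most
\[
\|v_{\hat S}\|^2-\|v_{\hat S^c}\|^2+\eta/2\le\eta/2 .
\]
Now move this point by at most $\rho=\eta/(20N)$ while keeping the two equalities in \eqref{eq:s1}. The matrix $X-xx^T$ still has its range in $\ker A$. It moves by at most $6\rho$, so it stays positive semidefinite. The left-hand sides of \eqref{eq:s2} and \eqref{eq:s3} move by at most $2\rho(1+\xi^2)$ and $\rho(\sqrt N+1+3\|w\|^2)$. The new point is thus feasible. By (F2), we find a feasible point in time polynomial in the input size and $\log(1/\eta)$.

\medskip\noindent\textbf{Every feasible point is close to $\hat x$.}
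Let $V=(X-xx^T)+(x-\hat x)(x-\hat x)^T$. This matrix is positive semidefinite with range in $\ker A$, so \eqref{eq:K} gives $\sum_{i\notin\hat S}V_{ii}\ge(1-\delta^2)\tr V$.

Let $Q_i=X_{ii}-2\hat x_ix_i+\hat x_i^2s_i$. We have $Q_i=V_{ii}$ for $i\notin\hat S$, and $Q_i\ge-\eta(1+\hat x_i^2)$ for all $i$ by \eqref{eq:s2}. Hence
\[
\sum_iQ_i\ge(1-\delta^2)\tr V-\eta(N+4).
\]
On the other hand, \eqref{eq:s3} at $w=\hat x$ gives $2\sum_iQ_i-\tr V\le5\eta$. Therefore
\[
\|x-\hat x\|^2\le\tr V\le\frac{(2N+13)\eta}{1-2\delta^2},
\]
and Lemma~\ref{lem:round} concludes the proof.
\end{proof}

\section{On the optimality of the two thresholds}\label{sec:lower}

We build one linear system with many solutions $x_\sigma$, each supported on half of the coordinates. We then hide the support of one of them in a fixed background model. The background must be rich enough to answer the oracle calls by itself, and small enough to preserve \eqref{eq:K}.

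\subsection{A linear system with many sparse solutions}

Fix an odd integer $q\ge5$ and an integer $d$ with $2^d\ge2q$. Set
\begin{equation}
\gamma=\frac1{q4^d},\qquad p=\frac12+\frac1{2q},
\end{equation}
and let $n$ be a large multiple of $1/\gamma$.

For $\xi\in\{\pm1\}^4$, define
\[
f(\xi)=\tfrac12(\xi_1\xi_3+\xi_1\xi_4+\xi_2\xi_3-\xi_2\xi_4).
\]
This equals $\xi_1\xi_3$ if $\xi_1=\xi_2$, and $\xi_1\xi_4$ otherwise. Let $F:\{\pm1\}^{4d}\to\{\pm1\}$ be the product of $d$ copies of $f$ on disjoint sets of variables. Expanding the product gives
\begin{equation}\label{eq:F}
F(\xi)=2^{-d}\sum_{B\in\mathcal B}\pm\prod_{r\in B}\xi_r ,
\end{equation}
where $\mathcal B$ consists of $4^d$ subsets of $[4d]$, all of size $2d$. No member of $\mathcal B$ contains another. So, for $\xi$ uniformly distributed,
\begin{equation}\label{eq:bias}
\big|\mathbb E[F(\xi)\mid(\xi_r)_{r\in B}]\big|=2^{-d}\qquad\text{for all } B\in\mathcal B .
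\end{equation}

We index the coordinates of $\R^N$ by the triples $(a,\epsilon,J)$, where $a\in[n]^{4d}$, $\epsilon\in\{\pm1\}$, and $J$ is a subset of $[q]$ of size $pq=(q+1)/2$. Thus $N=2\binom{q}{pq}n^{4d}$. For $B\subset[4d]$, let $W_B$ be the space of vectors of the form $v(a,\epsilon,J)=\epsilon\,w(a_B)$, where $a_B=(a_r)_{r\in B}$. We set
\begin{equation}
K=\sum_{B\in\mathcal B}W_B .
\end{equation}
Let $A$ be any matrix such that $A^TA$ is the orthogonal projector onto $K^\perp$. We may take this projector itself, which is rational, or a matrix with $N-\dim K$ orthonormal rows. Let $y=A\one$.

For $\sigma\in\{\pm1\}^{4d\times n}$, write $F_\sigma(a)=F(\sigma_{1,a_1},\dots,\sigma_{4d,a_{4d}})$ and define
\begin{equation}
S_\sigma=\{(a,\epsilon,J):\epsilon=F_\sigma(a)\},\qquad x_\sigma=2\cdot\one_{S_\sigma}.
\end{equation}
We have $x_\sigma(a,\epsilon,J)=1+\epsilon F_\sigma(a)$. By \eqref{eq:F}, $x_\sigma-\one\in K$, so $Ax_\sigma=y$ for every $\sigma$.

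The background is made of two kinds of supports.

\begin{definition}
A \emph{slice} is a set of coordinates obtained by choosing $B\in\mathcal B$ and fixing $a_B$. It has $\Lambda=N/n^{2d}$ elements. A set $U$ is \emph{light} if it meets each slice in at most $\gamma\Lambda$ elements. For $j\in[q]$, we set $H_j=\{(a,\epsilon,J):j\in J\}$.
\end{definition}

There are $4^dn^{2d}$ slices, and $\gamma\Lambda$ is an integer. Each coordinate lies in $4^d$ slices and in exactly $pq$ of the sets $H_j$.

\begin{lemma}[Energy of kernel vectors]\label{lem:energy}
Let $v\in K$ with $\|v\|=1$. For every light set $U$ and all $\sigma,j,j'$,
\begin{equation}
\|v_U\|^2\le\frac1q,\qquad
\|v_{S_\sigma}\|^2=\frac12,\qquad
\|v_{S_\sigma\cup H_j}\|^2=\frac34+\frac1{4q},\qquad
\|v_{H_j\cup H_{j'}}\|^2\le\frac34+\frac3{4q}.
\end{equation}
\end{lemma}

\begin{proof}
The orthogonal projectors onto the spaces $W_B$ commute, since the product of those for $B$ and $B'$ is the one for $B\cap B'$. Hence $v$ is an orthogonal sum of vectors $v^B\in W_B$, $B\in\mathcal B$. The modulus of $v^B$ is constant on each slice defined by $B$, so $\|(v^B)_U\|^2\le\gamma\|v^B\|^2$. By the Cauchy--Schwarz inequality,
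\[
\|v_U\|\le\sqrt\gamma\sum_{B\in\mathcal B}\|v^B\|\le\sqrt{\gamma4^d}=q^{-1/2}.
\]

Since $v(a,\epsilon,J)^2$ depends only on $a$, the other claims follow by counting pairs $(\epsilon,J)$ for fixed $a$. Exactly one value of $\epsilon$ gives a coordinate in $S_\sigma$. The proportion of sets $J$ that avoid $j$ is $(q-1)/(2q)$. The proportion that avoid two distinct indices is $(q-3)/(4q)$.
\end{proof}

\subsection{Hiding a support from the orthogonal projection}

From now on, $\sigma$ is uniformly distributed. For a set $E$ of coordinates, let $E^*$ be the union of the sets $E\cap\ell$ over the slices $\ell$ with $|E\cap\ell|\ge\gamma\Lambda$. If $E^*$ is empty, then $E$ is light. We say that $\sigma$ is \emph{typical for $E$} if $E^*=\emptyset$ or $|S_\sigma\cap E^*|<p|E^*|$.

\begin{lemma}\label{lem:typical}
For every $E$, the probability that $\sigma$ is not typical for $E$ is at most
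\begin{equation}
\zeta:=4^dn^{2d}\exp\Big(-\frac{\gamma^4n}{16d}\Big).
\end{equation}
\end{lemma}

\begin{proof}
We use McDiarmid's inequality~\cite{McD}. It states that if $Z$ is a function of $M$ independent variables, each of which can change $Z$ by at most $b$, then $\mathbb P(Z\ge\mathbb EZ+u)\le\exp(-2u^2/(Mb^2))$ for $u>0$.

Let $D$ be a subset of a slice defined by $B$, and condition on the rows $r\in B$ of $\sigma$. By \eqref{eq:bias}, each coordinate belongs to $S_\sigma$ with conditional probability at most $(1+2^{-d})/2\le\frac12+\frac1{4q}$. Each of the $2dn$ remaining signs affects at most $\Lambda/n$ coordinates of the slice. Hence
\begin{equation}\label{eq:slice}
|S_\sigma\cap D|<\Big(\frac12+\frac1{4q}\Big)|D|+\frac{\gamma^2\Lambda}4
\end{equation}
except with probability $\exp(-\gamma^4n/(16d))$.

Suppose that $E^*\ne\emptyset$, and let $\ell_1,\dots,\ell_\nu$ be the slices used to define it. Counting incidences gives $\nu\gamma\Lambda\le4^d|E^*|$. Partition $E^*$ into sets $D_i\subset\ell_i$, some of which may be empty. With probability at least $1-\zeta$, they all satisfy \eqref{eq:slice}. In that case,
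\[
|S_\sigma\cap E^*|<\Big(\frac12+\frac1{4q}+\frac{\gamma4^d}4\Big)|E^*|=p|E^*|.\qedhere
\]
\end{proof}

Let $\Sigma^0$ be the model whose supports are the subsets of the sets $H_j\cup U$, with $j\in[q]$ and $U$ light. Let $\Sigma^\sigma$ be the model obtained by also allowing all subsets of $S_\sigma$.

\begin{lemma}\label{lem:hide}
For every $z\in\R^N$, the sets $P^\perp_{\Sigma^\sigma}(z)$ and $P^\perp_{\Sigma^0}(z)$ are equal with probability at least $1-N\zeta$.
\end{lemma}

\begin{proof}
If $\supp(z)$ is light, both sets equal $\{z\}$. Otherwise, list $\supp(z)$ as $i_1,\dots,i_M$ by non-increasing $|z_i|$, and let $E_l=\{i_1,\dots,i_l\}$. Note that $E_M^*\ne\emptyset$.

We build a light set $U$ greedily, by going through the list and adding each index that keeps $U$ light. If $i_l$ is rejected, then some slice through $i_l$ contains $\gamma\Lambda$ earlier indices, so $i_l\in E_{l'}^*$ for all $l'\ge l$. This shows that $E_l\setminus E_l^*\subset U$ for every $l$.

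With probability at least $1-N\zeta$, $\sigma$ is typical for all the sets $E_l$. We then have
\begin{equation}\label{eq:level}
\begin{split}
|S_\sigma\cap E_l|&\le|E_l\setminus E_l^*|+p|E_l^*|\\
&\le|E_l\cap U|+p|E_l\setminus U|
=\frac1q\sum_{j=1}^q|E_l\cap(H_j\cup U)|,
\end{split}
\end{equation}
and the first inequality is strict for $l=M$. The vector $(z_i^2)_i$ is a non-negative combination of the vectors $\one_{E_l}$, in which $\one_{E_M}$ has a positive coefficient. The same combination of the inequalities \eqref{eq:level} gives
\[
\|z_{S_\sigma}\|^2<\frac1q\sum_{j=1}^q\|z_{H_j\cup U}\|^2\le\max_j\|z_{H_j\cup U}\|^2 .
\]
Hence no subset of $S_\sigma$ is an optimal support for $z$ in $\Sigma^\sigma$.
\end{proof}

\subsection{An optimality result for all algorithms}

\begin{theorem}[Lower bounds]\label{th:lower}
Consider either a projection oracle and $\delta\in(\sqrt3/2,1)$, or a membership oracle and $\delta\in(1/\sqrt2,1)$. There is $\alpha>0$ such that, for infinitely many $N$, there exist $A$ and $y$ with the following property. For every randomized algorithm that makes at most $\exp(N^\alpha)$ oracle calls, there are a structured sparse model $\Sigma\subset\R^N$ and $\hat x\in\Sigma$ such that
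\begin{itemize}
\item $A$ is $\delta$-admissible for $\Sigma$ and $y=A\hat x$;
\item the output $x$ satisfies $\|x-\hat x\|\le\|\hat x\|/4$ with probability at most $\exp(-N^\alpha)$.
\end{itemize}
This holds even if the projection oracle returns the whole set $P_\Sigma^\perp(z)$.
\end{theorem}

\begin{proof}
We use the system built above, with $\hat x=x_\sigma$.

\medskip\noindent\textbf{Projection oracle.}
Choose $q$ with $3/4+3/q\le\delta^2$. The union of two supports of $\Sigma^\sigma$ lies in a set $H_j\cup H_{j'}\cup U\cup U'$ or $S_\sigma\cup H_j\cup U$, with $U,U'$ light. By Lemmas~\ref{lem:energy} and~\ref{lem:kernel}, $A$ is $\delta$-admissible for every $\Sigma^\sigma$.

Fix the random choices of an algorithm that makes at most $T$ calls, and run it with the oracle of $\Sigma^0$. Its queries and its output $x$ do not depend on $\sigma$. Let $E=\{i:x_i>1\}$. By Lemmas~\ref{lem:typical} and~\ref{lem:hide}, with probability at least $1-(TN+1)\zeta$, the run with the oracle of $\Sigma^\sigma$ is identical and $\sigma$ is typical for $E$.

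We show that the algorithm fails on this event. The slices defined by a single $B$ partition the coordinates, so $|E\setminus E^*|\le\gamma N$. It follows that
\[
2|S_\sigma\cap E|-|E|\le(2p-1)|E^*|+|E\setminus E^*|\le\Big(\frac1q+\gamma\Big)N<\frac{3N}8 .
\]
On the symmetric difference $E\triangle S_\sigma$, the entries of $x$ and $x_\sigma$ differ by at least $1$. Since $|S_\sigma|=N/2$ and $\|x_\sigma\|^2=2N$,
\[
\|x-x_\sigma\|^2\ge|E\triangle S_\sigma|=\frac N2-\big(2|S_\sigma\cap E|-|E|\big)>\frac N8=\frac{\|x_\sigma\|^2}{16}.
\]

Averaging over the random choices of the algorithm, we find a $\sigma$ for which it succeeds with probability at most $(TN+1)\zeta$. The numbers $q,d,\gamma$ are fixed, and $n$ is proportional to $N^{1/(4d)}$. The claim follows with $\alpha=1/(5d)$ and $n$ large.

\medskip\noindent\textbf{Membership oracle.}
Choose $q$ with $1/2+1/q\le\delta^2$. The background model now allows only light supports, and the hidden model also allows the subsets of $S_\sigma$. Lemmas~\ref{lem:energy} and~\ref{lem:kernel} again give admissibility. The two oracles disagree on a query only if its support $E$ is not light and lies in $S_\sigma$. Then $\emptyset\ne E^*\subset S_\sigma$, so $\sigma$ is not typical for $E$. This has probability at most $\zeta$, and the rest of the argument is unchanged.
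\end{proof}

\begin{remark}
The upper and lower bounds meet at the same configuration. In the construction, the average of the solutions is $x=\one$, and the average of their zero patterns is $t=\frac12\one$. The factor $1-\theta t_i+4t_i^2$ in Lemma~\ref{lem:cut} first vanishes at $t_i=1/2$, when $\theta=4$. The value $\delta^2=3/4$ is the proportion covered by two independent halves.
\end{remark}

\section{On optimal projections for sparse recovery with GPGD}\label{sec:gpgd}

We now compare these thresholds with the best that the iteration~\eqref{eq:gpgd} can achieve on $\Sigma_k$.

\subsection{The optimal projection for fixed sparsity}

Let $1\le k<N$ and set
\begin{equation}
c_k=\frac{3+\sqrt{5-4/k}}2,\qquad\tau=\frac1{k(c_k-1)}\in(0,1].
\end{equation}
Given $z$, let $T$ index $k$ entries of largest modulus, and let $\lambda$ be the $(k+1)$-th largest modulus. We define $P_k(z)_i=z_i-\tau\lambda\operatorname{sign}(z_i)$ for $i\in T$, and $P_k(z)_i=0$ otherwise.

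\begin{theorem}[Optimal sparse projection]\label{th:sparse}
For $1\le k<N$, we have $\min_P\beta_{\Sigma_k}(P)=\beta_{\Sigma_k}(P_k)=\sqrt{c_k}$.
\end{theorem}

The lower bound uses the test vector of~\cite{TAG}, where the corresponding minimization is carried out for $k\ge3$. The new part is the matching projection.

\begin{proof}
Write $c=c_k\ge2$. Maximizing one coordinate at a time gives, for all $u,z$ and $S$,
\begin{equation}\label{eq:R}
R_S:=\max_{\supp(x)\subset S}\big(\|u-x\|^2-c\|z-x\|^2\big)
=\frac c{c-1}\sum_{i\in S}(z_i-u_i)^2+\sum_{i\notin S}(u_i^2-cz_i^2).
\end{equation}
Let $a=\frac{c\tau^2}{c-1}$ and $b=\frac c{c-1}+(1-\tau)^2-c$. From $k(c-1)^2=kc-1$, we get
\begin{equation}\label{eq:id}
\frac c{c-1}+1-c=\tau,\qquad\frac{(k-1)c\,\tau}{c-1}=1-\tau .
\end{equation}
Hence $b=-\tau(1-\tau)\le0$ and $(k-1)a+b=0$.

\medskip\noindent\textbf{Upper bound.}
Let $u=P_k(z)$, $|S|=k$ and $j=|S\setminus T|=|T\setminus S|$. In \eqref{eq:R}, an index contributes $a\lambda^2$ if it lies in $S\cap T$, and at most $\frac c{c-1}\lambda^2$ if it lies in $S\setminus T$. It contributes at most $((1-\tau)^2-c)\lambda^2$ if it lies in $T\setminus S$, because $(\xi-\tau\lambda)^2-c\xi^2$ decreases for $\xi\ge\lambda$. Any other index contributes $-cz_i^2$.

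If $j\ge1$, we obtain $R_S\le((k-j)a+jb)\lambda^2\le((k-1)a+b)\lambda^2=0$. If $j=0$, an entry of modulus $\lambda$ lies outside $S$. Then $R_S\le(ka-c)\lambda^2\le0$, since $k\tau^2\le1\le c-1$.

\medskip\noindent\textbf{Lower bound.}
Let $z=\one_{[k+1]}$ and $u\in\Sigma_k$. By symmetry, we may suppose that $u_{k+1}=0$. The average of $R_S$ over the $k$ sets $S=[k+1]\setminus\{i\}$, $i\le k$, is at least
\[
\frac c{c-1}+\frac1k\sum_{i=1}^k\Big(\frac{(k-1)c}{c-1}(1-u_i)^2+u_i^2-c\Big).
\]
By \eqref{eq:id}, this is smallest when every $u_i$ equals $1-\tau$, and it then equals $(k-1)a+b=0$. So some $x\in\Sigma_k$ satisfies $\|u-x\|\ge\sqrt c\,\|z-x\|$, and $x\ne z$ because $z\notin\Sigma_k$.
\end{proof}

The next result shows that this constant is the actual threshold of GPGD as $N\to\infty$.

\begin{theorem}[Threshold of GPGD]\label{th:gpgd}
Let $N>\max(k,2)$ and $\mu>0$. If $\delta_{\Sigma_k}(\mu A^TA)^2<1/c_k$, then GPGD with $P_k$ converges linearly to $\hat x\in\Sigma_k$ from every initialization. Conversely, for every generalized projection $P$ onto $\Sigma_k$, there are $\hat x\in\Sigma_k$ and $A\in\R^{(N-1)\times N}$ with
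\begin{equation}
\delta_{\Sigma_k}(\mu A^TA)^2\le\frac1{c_k}+\frac{2k}{N-2}
\end{equation}
such that the iteration \eqref{eq:gpgd} has a fixed point different from $\hat x$.
\end{theorem}

\begin{proof}
The first claim follows from Theorem~\ref{th:sparse} and \cite[Theorem 2.1]{TAG}.

For the second, take $z=\one_{[k+1]}$ and $u=P(z)$. The previous proof gives $\hat x\in\Sigma_k$ with $\rho:=\|z-\hat x\|/\|u-\hat x\|\le c_k^{-1/2}$. Let $V$ be the span of $u-\hat x$ and $z-\hat x$. Let $H$ be a symmetric isometry of $V$, either a reflection or the identity, such that $\rho H(u-\hat x)=z-\hat x$.

A vertex of $[-1,1]^N\cap V^\perp$ has at least $N-2$ entries equal to $\pm1$. Normalizing it gives a unit vector $\kappa\perp V$ with $\kappa_i^2\le1/(N-2)$ for all $i$. Let $M$ act as $\rho H$ on $V$, as the identity on $\kappa$, and as $0$ on the orthogonal complement of both. Then $I-M$ is positive semidefinite of rank $N-1$, so it equals $\mu A^TA$ for some $A$ with $N-1$ rows. For every $2k$-sparse $w$,
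\[
\|Mw\|^2\le\rho^2\|w\|^2+\langle\kappa,w\rangle^2\le\Big(\frac1{c_k}+\frac{2k}{N-2}\Big)\|w\|^2 .
\]
Finally, one iteration sends $z$ to $\hat x+M(u-\hat x)=z$.
\end{proof}

\subsection{Discussion}

The threshold $c_k^{-1/2}$ equals $1/\sqrt2$ for $k=1$ and decreases to $0.618$ as $k$ grows. So the whole range in which some GPGD is guaranteed to recover $\Sigma_k$ is covered by Theorem~\ref{th:free}, which does not use the model. With the orthogonal projection, Theorem~\ref{th:proj} goes up to $\sqrt3/2$. The price is speed: GPGD has a dimension-free rate, whereas the number of ellipsoid steps grows polynomially with $N$.

Theorem~\ref{th:lower} concerns methods that must work for every model given by an oracle. An algorithm designed for one known model can go further. For $\Sigma_k$, $\ell^1$ minimization succeeds unless the $k$ largest entries of some non-zero $v\in\ker A$ carry at least half of $\|v\|_1$ \cite[Theorem 4.5]{FR}. Scale such a $v$ so that these entries have $\ell^1$ norm $k$, and let $\xi$ be its $2k$-th largest modulus. Its $2k$ largest entries have energy at least $k(1+\xi^2)$, and the others have energy at most $k\xi(1-\xi)$. Then \eqref{eq:K} forces $\delta^2\ge(1+\xi^2)/(1+\xi)\ge2\sqrt2-2$. Thus $\delta<0.91$ is sufficient for plain sparsity.

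\section{Conclusion}

For noiseless measurements and the restricted isometry constant of~\cite{TAG}, we have found the worst-case threshold for recovering structured sparse models with polynomially many oracle calls. It is $\sqrt3/2$ with the orthogonal projection and $1/\sqrt2$ with a membership test. On sparse vectors, even the optimal generalized projection does not take GPGD beyond the smaller of the two as $N\to\infty$.

We have not treated the two endpoint values of $\delta$, nor stability to noise. It also remains open whether a practical iteration reaches $\sqrt3/2$, and whether Lemma~\ref{lem:cut} has an analogue for structured low-rank models.

\end{document}
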